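\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Gh}{\hat{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\cl}{\operatorname{cl}}

\title{Distributed Maximum Matching Verification\\ in $\Ot(D+n^{4/5})$ CONGEST Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a connected $n$-node network of diameter $D$, not necessarily bipartite, and let $M$ be a matching of $G$. We give a randomized \CONGEST{} algorithm that, with high probability, decides whether $M$ is a maximum matching in $\Ot(D+|M|^{3/4}+|M|^{2/3}D^{1/6})$ rounds. This is $\Ot(n^{3/4})$ when $D\le\sqrt n$, and it is $\Ot(D+n^{4/5})$ for every $D$. In the same time, the algorithm constructs an augmenting path if there is one, and the Gallai--Edmonds decomposition otherwise. For general graphs, the previous bounds for verification (Ahmadi and Kuhn) and for constructing an augmenting path (Izumi, Kitamura and Yamaguchi) are linear in $n$ in the worst case, even in networks of small diameter.
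\end{abstract}

\section{Introduction and Related Work}

A matching $M$ of a graph $G=(V,E)$ has maximum cardinality exactly when it has no \emph{augmenting path}, that is, no path between two unmatched nodes whose edges lie alternately outside and inside $M$. In a bipartite graph, looking for such a path is a directed reachability problem. In a general graph, the search also has to deal with nested odd cycles, the blossoms of Edmonds~\cite{Edm65}. Whether the search may take a step then depends on everything it has seen before. We show that a network can nevertheless carry out this search polynomially faster than one step per round.

\para{Distributed maximum matching:}
We work in the \CONGEST{} model. The connected $n$-node graph $G$ is the communication network, and its nodes have unique $O(\log n)$-bit IDs. In each synchronous round, $O(\log n)$ bits can cross each edge in each direction. Initially, each node knows which of its edges, if any, belongs to $M$. We write $D$ for the diameter of $G$. The notation $\Ot(\cdot)$ hides factors polylogarithmic in $n$, and \emph{with high probability} (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$.

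Ahmadi and Kuhn~\cite{AK20} gave a randomized algorithm that confirms a maximum matching in $O(|M|)$ rounds. It rejects any other matching in $O(D+\ell)$ rounds, where $\ell$ is the length of a shortest augmenting path. Both $|M|$ and $\ell$ can be $\Theta(n)$ when $D$ is constant.

\para{Our contribution:}
We replace the linear dependence on $|M|$ by a sublinear one.

\begin{theorem}\label{thm:main}
There is a randomized \CONGEST{} algorithm that, given a connected graph $G$ of diameter $D$ and a matching $M$ of $G$, w.h.p.\ decides whether $M$ is a maximum matching in $\Ot(\Lambda)$ rounds, where
\[
\Lambda:=D+|M|^{3/4}+|M|^{2/3}D^{1/6}=O\big(D+|M|^{4/5}\big).
\]
If $M$ is not maximum, the algorithm marks the edges of an augmenting path. If $M$ is maximum, every node learns its class in the Gallai--Edmonds decomposition of $G$.
\end{theorem}

The three Gallai--Edmonds classes are the nodes missed by some maximum matching, the other neighbors of those nodes, and all remaining nodes. The path that we find need not be a shortest one. For the decision problem, interleaving our algorithm with that of~\cite{AK20} gives the smaller of the two running times.

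By repeated augmentation, a matching with $d$ edges fewer than a maximum matching can be made maximum in $\Ot((d+1)(D+n^{4/5}))$ rounds. We do not obtain a sublinear bound for computing a maximum matching from scratch, and we do not know whether the exponent $3/4$ is optimal.

\para{Distributed exact matching algorithms:}
Let $s^*$ be the size of a maximum matching. Ahmadi, Kuhn and Oshman~\cite{AKO18} compute a maximum matching of a bipartite graph in $\Ot(s^*)$ rounds. Their work also yields an $\tilde\Omega(\sqrt n+D)$ lower bound for this task. For general graphs, Kitamura and Izumi~\cite{KI22} built on~\cite{AK20} to obtain $\Ot((s^*)^{3/2})$ rounds. Izumi, Kitamura and Yamaguchi~\cite{IKY24} then showed how to construct an augmenting path in $\Ot(\ell)$ rounds, and hence a maximum matching in $\Ot(s^*)$ rounds. Their later $(1-\varepsilon)$-approximation~\cite{IKY25} takes $\Ot(\varepsilon^{-4})$ rounds, which does not help with the last augmenting path. For planar networks, an exact $\Ot(D^2)$-round algorithm is announced in~\cite{Sen26}. To our knowledge, the bounds of~\cite{AK20,IKY24} were the best known for verification and for augmentation in general graphs.

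\para{Additional related work:}
Directed reachability, and therefore bipartite verification, takes a sublinear number of rounds in networks of small diameter~\cite{Nan14,GU15,JLS19}; see~\cite{BJMY25} for an application to bipartite maximum matching. These algorithms use the sampling idea of Ullman and Yannakakis~\cite{UY91}, as does ours. Our forests relax the alternating base trees of~\cite{KI22,IKY24}, and we follow those papers in viewing a blossom as a part of a tree that is covered by non-tree edges. The bounded-depth search in Section~\ref{sec:local} is a low-congestion relative of the search of Ahmadi and Kuhn, whose timing goes back to Micali and Vazirani~\cite{MV80}. Other standard tools are credited where we use them.

\para{Mathematical notation:}
Paths are simple. Unmatched nodes are called \emph{free}, $F$ is the set of free nodes of $G$, and $v'$ is the mate of a matched node $v$. If $x$ and $y$ lie in the same tree of a forest $T$, then $T[x,y]$ denotes the tree path between them, or its node set. A node counts as its own ancestor and descendant. A \emph{centroid} of a tree is a node whose removal leaves components of at most half the size. In the \emph{centroid decomposition} of a forest, every tree is a \emph{piece}, and removing a chosen centroid from a piece leaves its \emph{subpieces}, which are decomposed in turn. There are $O(\log n)$ levels, and the pieces on one level are disjoint.

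\section{Outline of Our Approach}\label{sec:outline}

In $O(D)$ rounds, the nodes build a BFS tree and learn $n$, $|M|$ and a $2$-approximation of $D$. They also check whether two free nodes are adjacent, in which case we are done. We may thus assume that $M$ is maximal and nonempty. We use a parameter $k\le|M|^{1/4}$, fixed in Section~\ref{sec:congest}, and we put $h:=\lceil|M|/k\rceil$. For small $D$, we will have $k\approx|M|^{1/4}$ and $h\approx|M|^{3/4}$.

\subsection{Shortcutting Alternating Paths: The Challenges}

For directed reachability, one samples $\Ot(k)$ nodes, searches to depth $h$ from each of them, and concatenates the paths found. Concatenation fails for alternating paths. A sampled node may lie in a blossom, and its search may leave that blossom backwards along the stem. Every path from $F$ to the sampled node may need the same stem, so the concatenation is only a walk. The sampled node cannot recognize this, because the location of the stem depends on how the blossom is reached from $F$.

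We therefore combine whole searched regions. We show that a region can be solved exactly, however deep it is, once we know an order in which a search could have discovered its matching edges. Two such orders are easy to merge. Solving the union of two regions of depth $L$ then gives true alternating paths between sampled nodes at distance up to $2L$. These paths cover only part of the region of depth $2L$. We show that $O(\log n)$ further searches of depth $h$ cover the rest.

\subsection{Explorations}

\begin{definition}[Lists]
Let $H$ be a graph with a matching, and let $R$ be a set of free nodes, called \emph{roots}. A \emph{list} is a sequence of distinct matching edges $\{x_i,x_i'\}$, $1\le i\le m$, each with a designated end $x_i$ and an \emph{anchor} $a_i\in U_{i-1}$ adjacent to $x_i$. Here $U_i:=R\cup\{x_1,x_1',\dots,x_i,x_i'\}$. The \emph{region} of the list is $U:=U_m$. Its \emph{forest} $T$ makes $x_i$ a child of $a_i$ and $x_i'$ a child of $x_i$. The nodes $x_i$ are \emph{inner}. The nodes $x_i'$ and the roots are \emph{outer}.
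\end{definition}

A node is \emph{even in $U_i$} if $H[U_i]$ contains an alternating path of even length from a root to that node. We call $U_i$ \emph{augmentable} if $H[U_i]$ contains an augmenting path.

\begin{definition}[Explorations]
A list is an \emph{exploration} if, for every $i$, the set $U_{i-1}$ is augmentable or $a_i$ is even in $U_{i-1}$.
\end{definition}

An anchor may be an inner node, and an exploration does not record why its anchors are even. The matching edges of an alternating path that starts at a root form an exploration. For explorations $\E_1$ and $\E_2$, let $\E_1\circ\E_2$ have the roots of both, and let it consist of $\E_1$ followed by those entries of $\E_2$ whose edges are not in $\E_1$. This is again an exploration, because evenness and augmentability are preserved when roots and matching edges are added.

For each matched node $v$, we attach a new free node $\hat v$ that is adjacent only to $v$ and is simulated by $v$. Let $\Gh$ be the resulting graph. Unless stated otherwise, explorations live in $\Gh$. They are stored distributively. Every node knows its edges in $T$, and both ends of the $i$th entry know an integer \emph{stamp} $b_i$, where $0<b_1<\dots<b_m\le n^{O(1)}$. Roots have stamp $0$.

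The following two lemmas are proved in Sections~\ref{sec:solve} and~\ref{sec:fill}.

\begin{lemma}[Solving]\label{lem:solve}
Any $\Ot(k^2)$ explorations can be solved simultaneously in $\Ot(\Lambda)$ rounds, w.h.p., in the following sense. If the region $U$ is augmentable, an augmenting path in $\Gh[U]$ is marked, and its nodes get polynomially bounded numbers that increase from a chosen end. Otherwise, every node of $U$ learns whether it is even in $U$.
\end{lemma}

\begin{lemma}[Filling]\label{lem:fill}
Any $\Ot(k)$ explorations can be extended simultaneously in $\Ot(\Lambda)$ rounds, w.h.p., so that the following holds for each of them. Let $U$ be its original region. Either the new region is augmentable, or it contains every alternating path that starts at a root, ends with a matching edge, and has at most $h$ matching edges in each maximal subpath outside $U$.
\end{lemma}

\subsection{Doubling the Depth}

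\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sample each matching edge with probability $\min\{1,C\ln n/h\}$, for a large constant $C$. The ends of the sampled edges are the \emph{terminals}. W.h.p.\ there are $\Ot(k)$ of them, and we broadcast their IDs. We keep an exploration $\E_R$, initially without edges, for $R=F$ and for $R=\{\hat v\}$ for each terminal $v$. We run phases $j=0,1,\dots,\lceil\log_2|M|\rceil$, and we skip Step~1 in phase $0$.
\begin{enumerate}
\item For every $R$ and every terminal $v$ with $\hat v\notin R$, solve $\E_R\circ\E_{\{\hat v\}}$. If some path found joins two nodes of $F$, output one such path and stop. Every other path found joins $R$ to $\hat v$; append it to $\E_R$ using $\circ$.
\item Apply Lemma~\ref{lem:fill} to all $\E_R$. Then solve $\E_F$. If this gives an augmenting path, output it and stop.
\end{enumerate}
Edges are appended in polylogarithmically many batches. We stamp an edge by its batch, the ID of the list it comes from, and its number in that list. An edge offered several times keeps the smallest offer. Thus stamps have $O(\log n)$ bits, and appending is a local operation. The algorithm takes $\Ot(\Lambda)$ rounds in total.

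Define the \emph{distance} from $R$ to $e\in M$ as the least number of matching edges on an alternating path that starts in $R$ and ends with $e$. Before sampling, fix a path that attains the distance for every possible $R$ and every $e$ at finite distance. W.h.p., any $h$ consecutive matching edges on any of these $O(n^2)$ paths include a sampled edge.

We claim that, unless the algorithm has stopped, $\E_R$ contains all matching edges at distance at most $2^j$ from $R$ after phase $j$. No region is augmentable at that time: $\E_F$ has just been tested, and every other exploration has a single root. For $j=0$, the claim therefore follows from Lemma~\ref{lem:fill}.

For $j\ge1$, let $P$ be the fixed path from $R$ to an edge at distance at most $2^j$. Let $\{v',v\}$ be a sampled edge on $P$, where $v$ comes after $v'$. The prefix of $P$ up to $v$, followed by $\hat v$, is an augmenting path of $\Gh$. Each of its matching edges is among its first $2^{j-1}$ or its last $2^{j-1}$ matching edges. By induction, the path lies in the region of $\E_R\circ\E_{\{\hat v\}}$. So Step~1 either stops or finds some path from $R$ to $\hat v$. Any such path contains $\{v',v\}$. Hence, after Step~1, all sampled edges of $P$ are in $\E_R$. By Lemma~\ref{lem:fill}, Step~2 adds the rest of $P$. This proves the claim.

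If the algorithm never stops early, the final region of $\E_F$ contains every alternating path of $G$ that starts in $F$, and it is not augmentable. So $M$ is maximum. The last call to Lemma~\ref{lem:solve} has found the ends of all even-length alternating paths from $F$. These are the nodes missed by some maximum matching, and one more round identifies their neighbors.
\end{proof}

\section{Augmenting Path Detection in an Exploration}\label{sec:solve}

We describe the algorithm for Lemma~\ref{lem:solve} as a sequence of polylogarithmically many \emph{operations} of the following three kinds. All values have polylogarithmically many bits.
\begin{description}
\item[Exchange.] Every node sends a value to each neighbor.
\item[Aggregation.] Given a rooted forest in $\Gh$, every node learns the sum, minimum or maximum of the values held by its ancestors, or by its descendants. We also allow one such aggregate over the entire network.
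\item[Reachability.] The input is a digraph on at most two copies of each node, whose arcs run along edges of $\Gh$, together with a set of sources. The reachable copies are identified. They receive polynomially bounded labels such that each of them is a source or has a reachable in-neighbor with a smaller label.
\end{description}

\begin{lemma}\label{lem:ops}
Any $\Ot(k^2)$ operations can be performed simultaneously in $\Ot(\Lambda)$ rounds, w.h.p.
\end{lemma}

We prove this in Section~\ref{sec:congest}. Using subtree sums, $O(1)$ operations suffice to mark a root path, find a centroid, or move the root, in all trees of a forest at once. A centroid decomposition thus takes $O(\log n)$ operations.

\subsection{Closed Sets}

\begin{definition}[Closed sets]
Consider a list in a graph $H$, with region $U$ and forest $T$. A set $A\subseteq U$ is \emph{closed} if it contains all outer nodes and all anchors, and if, for every edge $\{x,y\}$ of $H$ with $x,y\in A$, the nodes $x$ and $y$ lie in the same tree and $T[x,y]\subseteq A$.
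\end{definition}

\begin{lemma}\label{lem:closed}
Let $A$ be closed. Let $Y$ be an alternating path in $H[U]$ that starts with a non-matching edge at a node $x\in A\cap U_i$ and has no matching edge inside $U_i$.
\begin{enumerate}
\item[(a)] Every node at even distance from $x$ along $Y$ is in $A$.
\item[(b)] If $Y$ ends at a node $y\in A\cap U_i$, then $x$ and $y$ lie in the same tree and $T[x,y]\subseteq A$.
\end{enumerate}
In particular, $A$ contains all nodes that are even in $U$, and $U$ is not augmentable.
\end{lemma}

\begin{proof}
Since $A$ is closed, $H[A]$ and $T[A]$ have the same components, and each of them is a subtree. Since $A$ contains all anchors and outer nodes, the top node of a component is outer, and all its other nodes are matched inside it. So a matching edge can leave a component only at its top. If a component meets $U_i$, then its top is in $U_i$, and $Y$ does not use that edge.

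(a) Suppose that $u$ is the first node at even distance that is not in $A$. The path reaches $u$ along a matching edge from the top $u'$ of a component $K$. Thus $K$ does not meet $U_i$, and so $x\notin K$. The path must have entered $K$ earlier from a node outside $A$. By the choice of $u$, that node is at odd distance, so $Y$ leaves it along its matching edge. The only matching edge into $K$ is $\{u,u'\}$. Hence $Y$ visits $u$ twice, a contradiction.

(b) By (a), $Y$ can enter a component only along the matching edge at its top. It cannot enter the component of $y$ in this way. So it starts in that component.

The last statement is the case $i=0$.
\end{proof}

We use the following part of the Gallai--Edmonds theorem~\cite{LP86}. Given a maximum matching, consider the subgraph induced by the ends of all even-length alternating paths from free nodes. Each component of this subgraph has exactly one node that is not matched inside the component.

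\begin{lemma}\label{lem:even}
If the region $U$ of an exploration is not augmentable, then the set $A$ of nodes that are even in $U$ is closed.
\end{lemma}

\begin{proof}
No $U_{i-1}$ is augmentable, so each $a_i$ is even in $U_{i-1}$. Extending its path by $x_i$ and $x_i'$ shows that $x_i'$ is even. Thus $A$ contains all anchors and outer nodes. Consequently, the top of each component of $T[A]$ is a root or has its mate outside $A$. By the Gallai--Edmonds theorem for $H[U]$, a component of $H[A]$ contains only one such node. It is therefore a single component of $T[A]$.
\end{proof}

\subsection{Computing When Nodes Become Even}

Fix an exploration with region $U$ and forest $T$. An edge of $\Gh[U]$ outside $T$ is a \emph{chord} if its ends are in the same tree, and a \emph{cross edge} otherwise. Lemma~\ref{lem:even} suggests a rule: when both ends of a chord are known to be even, declare its tree path even. Applying this rule repeatedly can take linearly many steps. We compute its outcome in $O(\log n)$ passes, together with an order in which the steps can be justified. We need the standard reduction from bottleneck paths to reachability by halving.

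\begin{lemma}\label{lem:bottleneck}
Consider a digraph on $U$ whose arcs run along edges of $\Gh$. Each arc has a weight and each node has a start weight, all of them polynomially bounded nonnegative integers or $\infty$. Let $\sigma(u)$ be the minimum, over all paths ending in $u$, of the maximum of the path's arc weights and the start weight of its first node. In $O(\log n)$ operations, we can compute $\sigma$ and labels $d$ with the following property. If $\sigma(u)<\infty$, then $u$ has start weight at most $\sigma(u)$, or there is an arc $(w,u)$ of weight at most $\sigma(u)$ with $(\sigma(w),d(w))<(\sigma(u),d(u))$ lexicographically.
\end{lemma}

\begin{proof}
Represent $\infty$ by a large integer. Every node keeps a dyadic interval that contains its value of $\sigma$, and all these intervals have equal length. To halve them, call a weight \emph{small at $u$} if it is below the upper half of the interval of $u$. Make $u$ a source if its start weight is small, or if it has a small incoming arc from a node with a lower interval. Keep only the small arcs between nodes with equal intervals. If $u$ is now reachable, then $\sigma(u)$ lies in the lower half. Conversely, suppose that $\sigma(u)$ lies in the lower half. No node on an optimal path to $u$ has a higher interval, so the maximal suffix of this path with the interval of $u$ begins at a source. Thus one reachability operation halves all intervals.

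Once $\sigma$ is known, perform this operation once more, where each interval is a single value and small at $u$ means at most $\sigma(u)$. Every node is reachable, and we let $d$ be the labels returned.
\end{proof}

Each node $u\in U$ has a triple $\key(u)$, and keys are compared lexicographically. We write $\rho(u)$ for the first coordinate. Initially, an outer node with stamp $b$ has key $(b,0,0)$, and an inner node has key $(\infty,0,0)$. We process the centroid decomposition of $T$ from the deepest level up, with one level in each pass $j=1,2,\dots$. For each piece $Q$ of the current level, with centroid $z$, we form the following digraph from the current keys.
\begin{itemize}
\item Each $u\in Q\setminus\{z\}$ has an arc of weight $0$ to the next node on $T[u,z]$.
\item Each chord $\{x,y\}$ inside $Q$ gives an arc $(x,y)$ of weight $\rho(y)$ and an arc $(y,x)$ of weight $\rho(x)$.
\item The start weight of $x$ is the minimum of $\max\{\rho(x),\rho(y)\}$ over the chords $\{x,y\}$ inside $Q$ with $z\in T[x,y]$. It is $\infty$ if there is no such chord.
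\end{itemize}
The condition $z\in T[x,y]$ just says that $x$ and $y$ are not in a common subpiece. We apply Lemma~\ref{lem:bottleneck} to all pieces of the level at once. Each of their nodes $u$ with $\sigma(u)<\rho(u)$ then sets $\key(u):=(\sigma(u),j,d(u))$.

\begin{lemma}\label{lem:keys}
The final keys have the following properties.
\begin{enumerate}
\item[(K1)] Every inner node $u$ with $\rho(u)<\infty$ lies on the tree path of a chord whose ends both have smaller keys than $u$.
\item[(K2)] If $\{x,y\}$ is a chord and $u\in T[x,y]$, then $\rho(u)\le\max\{\rho(x),\rho(y)\}$.
\item[(K3)] For every node $u$, the value $\rho(u)$ is at least the stamp of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a piece $Q$ with centroid $z$ in pass $j$. We call the values before the pass \emph{old}. For $\sigma(u)<\infty$, put $\theta(u):=(\sigma(u),j,d(u))$. After the pass, $\key(u)\le\theta(u)$. We show by induction on $\theta(u)$ that every node of $T[u,z]$ lies on the tree path of a chord whose ends have keys below $\theta(u)$ after the pass. Lemma~\ref{lem:bottleneck} leaves three cases.

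If $u$ has start weight at most $\sigma(u)$, then the chord that defines this weight covers $T[u,z]$, and the old keys of its ends are below $\theta(u)$. If the lemma provides a tree arc $(w,u)$, then $T[u,z]\subseteq T[w,z]$ and induction applies. If it provides a chord arc $(w,u)$, then $\key(w)\le\theta(w)<\theta(u)$. The old key of $u$ is also below $\theta(u)$, because its first coordinate is the weight of the arc. Now $T[u,z]\subseteq T[u,w]\cup T[w,z]$, and induction applies again.

Keys only decrease. So every node whose key has changed lies on the tree path of a chord whose ends have smaller final keys. This gives (K1). Such a node is an ancestor of an end of that chord, and stamps do not increase towards the root. Hence (K3) follows by induction on the final keys.

For (K2), we show that the inequality holds for all chords inside $Q$ right after $Q$ is processed. Let $t:=\max\{\rho(x),\rho(y)\}<\infty$ at that time, and let $Z:=\{u\in Q:\sigma(u)\le t\}$. All nodes of $Z$ now have $\rho\le t$, and $u\in Z$ implies $T[u,z]\subseteq Z$. If $x,y\in Z$, we are done. An end outside $Z$ has old value at most $t$. So if one end is in $Z$, the chord arc puts the other end in $Z$ as well. If neither end is in $Z$, then $z\notin T[x,y]$, since otherwise both would have start weight at most $t$. The chord is then inside a subpiece, and the inequality already holds for the old values by induction.
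\end{proof}

The \emph{time} of a chord or cross edge is the larger key of its ends, with ties broken by the ID of the edge. Among the cross edges whose ends both have finite $\rho$, let $e^*$ be the one of least time, and let $\rho^*$ be the larger value of $\rho$ at its ends. If there is no such edge, let $\rho^*:=\infty$.

\begin{lemma}\label{lem:anchors}
If $b_i\le\rho^*$, then $\rho(a_i)<b_i$. If $\rho^*=\infty$, then $U$ is not augmentable, and the nodes that are even in $U$ are exactly those with finite $\rho$.
\end{lemma}

\begin{proof}
We use induction on $i$. By (K3), the set $A:=\{u:\rho(u)<b_i\}$ is contained in $U_{i-1}$. It contains the outer nodes of $U_{i-1}$ and, by induction, the anchors $a_1,\dots,a_{i-1}$. No cross edge has both ends in $A$, because $b_i\le\rho^*$. By (K2), $A$ is therefore closed for the first $i-1$ entries. Lemma~\ref{lem:closed} shows that $U_{i-1}$ is not augmentable and that $A$ contains its even nodes. By the definition of an exploration, $a_i\in A$.

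If $\rho^*=\infty$, the same argument shows that $\{u:\rho(u)<\infty\}$ is closed for the whole list. So it contains all even nodes, and $U$ is not augmentable. Conversely, all its nodes are even, by induction on the keys using (K1) and Lemma~\ref{lem:even}.
\end{proof}

\subsection{Constructing the Path}

Assume now that $e^*$ exists. Let $c_1,\dots,c_s$ be the chords that are earlier than $e^*$, in order of time. For a tree edge $f$, let $\kappa(f)$ be the least time of a chord $c_j$ whose tree path contains $f$, or $\infty$ if there is none. For $0\le j\le s$, let $\Pi_j$ be the partition of $U$ into the components formed by the edges on the tree paths of $c_1,\dots,c_j$. We call the classes of these partitions \emph{blossoms}. Each blossom is a subtree. It is \emph{outer} if its top is an outer node and all its other nodes are matched inside it.

The values $\kappa$ take $O(\log n)$ operations to compute. Each chord has both ends in exactly one piece whose centroid lies on its tree path. We root this piece at the centroid, place the time of the chord at its two ends, and take minima over descendants.

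\begin{lemma}\label{lem:blossoms}
Every blossom is outer or is a single inner node. If $\Pi_j\ne\Pi_{j-1}$, then $c_j$ and the tree edges whose $\kappa$ is the time of $c_j$ form an odd cycle on classes of $\Pi_{j-1}$, and $\Pi_j$ merges these classes. After contracting $\Pi_s$, the root path of each end of $e^*$ starts in an outer blossom and alternates between outer blossoms and single inner nodes.
\end{lemma}

\begin{proof}
The first statement holds for $\Pi_0$. Suppose that it holds for $\Pi_{j-1}$, and let $u$ be an end of $c_j$. Every node $w$ with $\key(w)\le\key(u)$ lies in an outer class of $\Pi_{j-1}$. Indeed, either $w$ is an outer node, or by (K1) it lies on the tree path of an earlier chord, in which case its class is not a singleton. This applies to $u$ itself. It also applies to $a_i$ whenever $x_i$ is an ancestor of $u$, since then $b_i\le\rho(u)\le\rho^*$, and Lemma~\ref{lem:anchors} gives $\rho(a_i)<\rho(u)$.

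Follow the root path of $u$ after contracting $\Pi_{j-1}$. It leaves an outer class along the matching edge at its top and arrives at some $x_i$. This node is a class by itself, because it is inner and its mate is in another class. The path then continues to $a_i$, whose class is outer. So the root path alternates, and it enters single inner nodes only along matching edges.

The root paths of the two ends of $c_j$ therefore first meet in an outer class, each after an even number of edges. If the ends are in different classes, $c_j$ closes an odd cycle, and the union of the classes on this cycle is outer. This completes the induction. The same argument, with $\Pi_s$ and $e^*$ in place of $\Pi_{j-1}$ and $c_j$, proves the last statement.
\end{proof}

Blossoms can be nested to linear depth, so we cannot expand them one at a time. We use an odd ear decomposition (see~\cite{LP86}) that starts at a centroid of the blossom.

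\begin{lemma}\label{lem:expand}
Suppose that we are given disjoint blossoms, with one marked node $v$ in each blossom $B$. Perfect matchings of all the graphs $\Gh[B\setminus\{v\}]$ can be computed in $O(\log n)$ operations.
\end{lemma}

\begin{proof}
Let $|B|>1$, and let $z$ be a centroid of $T[B]$. Let $\{z\}=B_0\subsetneq B_1\subsetneq\dots\subsetneq B_p=B$ be the blossoms inside $B$ that contain $z$. The blossom $B_l$ is formed at some time $t_l$ by an odd cycle of blossoms $B_{l-1},X_1,\dots,X_{2q}$. We call $X_1,\dots,X_{2q}$ the \emph{parts} of this cycle. The parts of all $p$ cycles partition $B\setminus\{z\}$. Each part is a subtree that avoids $z$, so it has at most $|B|/2$ nodes. The cycle edges between $X_{2i-1}$ and $X_{2i}$ are \emph{pair edges}, and the other cycle edges are \emph{link edges}. Each part has one pair edge and one link edge on its own cycle.

If $v=z$, select all pair edges. Otherwise, start in the part of $v$, and alternately follow the pair edge and the link edge of the current part. This walk moves along a cycle in one direction until it enters $B_{l-1}$. It then arrives at $z$ or continues on an earlier cycle. Thus it repeats no part and ends at $z$ with a link edge. Select the link edges on the walk and the pair edges off the walk.

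In both cases, each of the parts and $\{z\}$ is met by exactly one selected edge, except for the one that contains $v$, which is met by none. We mark the ends of the selected edges, keep $v$ marked, and recurse on all parts in parallel. The recursion has depth $O(\log n)$.

It remains to implement one level in $O(1)$ operations. Root $T[B]$ at $z$. For $u\ne z$, let $\lambda(u)$ be the maximum of $\kappa$ on $T[u,z]$, so that $\lambda(u)=t_l$ exactly when $u\in B_l\setminus B_{l-1}$. Let $\pi(u)$ be the number of edges on $T[u,z]$ with $\kappa=\lambda(u)$. Both values are computed by ancestor aggregations, the second after cutting the tree wherever $\lambda$ changes. The edges can now be classified locally.
\begin{itemize}
\item The edge from $u$ towards $z$ is a cycle edge if and only if its $\kappa$ equals $\lambda(u)$. In that case, it is a pair edge if and only if $\pi(u)$ is even. The other tree edges lie inside the parts.
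\item A chord is a cycle edge if and only if its time equals $\lambda(u)$ for one of its ends $u$. In that case, it is a pair edge if and only if $\pi(u)$ is odd.
\item A cycle edge at $u$ lies on the cycle of the part of $u$ if and only if its $\kappa$, or its time for a chord, equals $\lambda(u)$.
\end{itemize}
Finally, take two copies of every part, each made strongly connected by its tree edges, and one copy of $z$. Direct the pair edge of each part from its first copy to the second copy on the other side. Direct its link edge from its second copy to the first copy on the other side. The copies reachable from the first copy of $v$ trace exactly the walk.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Compute the keys and $e^*$. If $e^*$ does not exist, Lemma~\ref{lem:anchors} gives the answer. Otherwise, consider the classes of $\Pi_s$ on the root paths of the two ends of $e^*$. By Lemma~\ref{lem:blossoms}, their union consists of two roots and of nodes that $M$ matches among themselves. We match this union perfectly as follows. Take $e^*$, and match each single inner node on the two paths to its anchor. This covers exactly one node in each outer class on the paths. Match the remaining nodes of these classes by Lemma~\ref{lem:expand}, and keep $M$ everywhere else.

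The resulting matching $N$ covers exactly the nodes covered by $M$ and the two roots. So the component of $M\triangle N$ that contains these roots is an augmenting path in $\Gh[U]$. One reachability operation from the chosen end marks this path, and its labels necessarily increase along the path. We have used polylogarithmically many operations. Running all instances in lockstep and applying Lemma~\ref{lem:ops} gives the time bound.
\end{proof}

\section{Filling the Gaps of an Exploration}\label{sec:fill}

\subsection{A Search with Low Congestion}\label{sec:local}

We need to run $\Ot(k)$ searches of depth $h$ at the same time. If each search could send $h$ messages over the same edge, they would together need $kh\ge|M|$ rounds. The next lemma avoids this.

\begin{lemma}\label{lem:local}
Let $W$ be the node set of some edges of $M$, and let $S$ be a set of nodes of $\Gh$ outside $W$. Let $H$ be the graph $G[W]$ together with a new free node $r$ that is adjacent to all nodes of $W$ with a neighbor in $S$. There is a deterministic algorithm that computes an exploration in $H$ with root $r$, whose region contains every alternating path from $r$ that ends with a matching edge and has at most $h$ matching edges. It takes $\Ot(h)$ rounds and sends $\Ot(\sqrt h)$ messages over each edge.
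\end{lemma}

\begin{proof}
We grow a tree with root $r$, in which some nodes are \emph{active}. Initially, the tree consists of the active node $r$. The nodes of $S$ announce themselves to their neighbors once, and $r$ needs no further communication. Each step $t=1,\dots,h$ has four stages.
\begin{enumerate}
\item \emph{Grow.} A matching edge joins the tree if it is not yet in the tree and one of its ends has a neighbor that was active before this step. One such end becomes inner, with such a neighbor as its anchor. The other end becomes outer and active. Both ends are \emph{born} in step $t$. Entries are ordered by birth, with ties broken by ID. Each node informs its neighbors once when it becomes active.

\item \emph{Label.} The nodes update labels, described below, such that the depth of the lowest common ancestor of two nodes can be read from their labels.

\item \emph{Register.} Every non-tree edge with two active ends becomes a \emph{bridge}, if it is not one already. Its ends exchange their labels once. Each node $x$ keeps $\operatorname{low}(x)$, the least depth of the lowest common ancestor of the ends of a bridge at $x$. For a bridge to $r$, this depth is $0$.

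\item \emph{Signal.} For every $i\ge0$ such that $2^i$ divides $t$, we perform a \emph{sweep of scale $i$}. Put $q:=2^{i+2}$. Every node $u$ keeps a value $\gamma_i(u)$, which is $\infty$ at first and persists between sweeps. Each end $x$ of a bridge lowers $\gamma_i(x)$ to $\max\{\operatorname{low}(x),\dep(x)-q\}$ if this is smaller. Then, in rounds $a=1,\dots,2q$, each node $u$ with $\dep(u)+a\equiv0\pmod q$ sends $\gamma_i(u)$ to its parent, provided that $\gamma_i(u)<\dep(u)-1$ and $u$ has never sent this value at scale $i$. The parent keeps the minimum. Every node $u$ with $\gamma_i(u)<\dep(u)$ becomes active.
\end{enumerate}
In a sweep, a value waits fewer than $q$ rounds at its origin and then moves up one edge per round. If it is withheld as a repetition, the parent already has a value that is at least as small. Hence, after a sweep of scale $i$, an ancestor $v$ of a bridge end $x$ is active whenever
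\begin{equation}\label{eq:sweep}
\dep(v)>\operatorname{low}(x)\qquad\text{and}\qquad\dep(x)-\dep(v)<2^{i+2}.
\end{equation}

\emph{Labels.}
We combine heavy paths~\cite{ST83} with the logarithmic rebuilding method~\cite{BS80}. Let $2^i$ be the largest power of two that divides $t$. The nodes born in the last $2^i$ steps form a \emph{slab}. Births increase strictly from an anchor to its children, so the slab induces a forest of depth less than $2^{i+1}$. It also contains all descendants of its nodes. One convergecast of subtree sizes gives the heavy-path decomposition of this forest, which replaces any earlier decomposition of these nodes.

The slabs in use correspond to the binary digits of $t$. Thus a root path meets $O(\log^2n)$ heavy paths. The label of a node lists their IDs, each with the largest depth at which the root path visits it. The top nodes of the new slab obtain the labels of their parents, and the new labels are passed down. The label of $r$ is empty, and labels outside the slab remain valid. Given two labels, take for each common heavy path the smaller of the two depths. The maximum of these numbers, or $0$ if there is none, is the depth of the lowest common ancestor.

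\emph{Cost.}
Step $t$ takes $\Ot(2^i)$ rounds, where $2^i$ is the largest power of two that divides $t$. These costs sum to $\Ot(h)$. Every node is relabeled $O(\log n)$ times, because the number of steps spanned by its slab at least doubles each time. So the first three stages send polylogarithmically many messages over each edge. At scale $i$, a node $u$ sends at most two messages per sweep. The values that it sends are distinct and lie in $[\dep(u)-2^{i+2},\dep(u))$. It therefore sends at most $\min\{2h/2^i,\,2^{i+2}\}=O(\sqrt h)$ messages at this scale.

\emph{The output is an exploration.}
We show by induction over time that every active node is even in the current region. As long as this holds, the current list is an exploration, and each new outer node is even. The region is not augmentable, since it has a single root. A node that is activated by a sweep lies on the tree path of a bridge, and both ends of that bridge are even. By Lemma~\ref{lem:even}, the node is even too.

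The remaining assertion of the lemma is the case $u=r$ of the following claim.

\begin{claim}
Let $u$ be an outer node born in step $t$, where $t=0$ for $u=r$. Let $Y=\langle u=v_0,w_1,v_1,\dots,w_j,v_j\rangle$ be an alternating path in $H$ with $v_l=w_l'$ for all $l\ge1$, and let $t+j\le h$. If $u\ne r$, assume that all nodes of $Y$ are descendants of $u$ in the final tree. Then $v_j$ is active by the end of step $t+j$.
\end{claim}

We prove the claim by induction on $j$. The case $j=0$ is clear. By induction, $v_l$ is active by the end of step $t+l$ for each $l<j$. Hence $w_{l+1}$ and $v_{l+1}$ are born by step $t+l+1$. If $v:=v_j$ is outer, we are done. So assume that $v$ is inner. Let $\beta$ be its birth step, and let $T'$ be the subtree of the final tree rooted at $v'=w_j$. Note that $u\notin T'$.

Let $\{y,x\}$ be the last edge on which $Y$ enters $T'$, with $x\in T'$. The only tree edge that leaves $T'$ is $\{v',v\}$, and it is also the only matching edge that leaves $T'$. So $\{y,x\}$ is a non-tree edge, and $y=v_l$ and $x=w_{l+1}$ for some $l<j$. If $y$ is a descendant of $v$, then $v$ served as an anchor no later than the birth of $y$, so $v$ is active in time. Otherwise, the lowest common ancestor of $x$ and $y$ is a proper ancestor of $v$.

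Put $p:=j-l-1$, and let $\beta+\delta$ be the birth step of $x$. Then $\delta\ge0$ and
\begin{equation}\label{eq:birth}
\beta+\delta\le t+l+1,\qquad\dep(x)-\dep(v)\le2\delta+1.
\end{equation}
The part of $Y$ from $x$ to $v'$, read backwards, is a path from the outer node $v'$ of the form considered in the claim. It stays in $T'$ and has $p<j$ matching edges, and $\beta+p\le t+j\le h$. By induction, $x$ is active by the end of step $\beta+p$. In particular, $\delta\le p$.

If $\delta=0$, then $x=v'$ is active from its birth. The bridge $\{x,y\}$ is registered by step $t+l+1\le t+j$, and the sweep of scale $0$ in that step activates $v$.

If $\delta\ge1$, put $t_0:=\max\{t+l,\beta+p\}+1$, and choose $i$ with $2^i\le\delta<2^{i+1}$. By $\delta\le p$ and~\eqref{eq:birth},
\[
t_0+\delta-1=\max\{t+l+\delta,\ \beta+\delta+p\}\le t+j.
\]
The bridge is registered by step $t_0$, and one of the steps $t_0,\dots,t_0+\delta-1$ has a sweep of scale $i$. Since $2\delta+1<2^{i+2}$, this sweep activates $v$ by~\eqref{eq:sweep} and~\eqref{eq:birth}. This proves the claim and the lemma.
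\end{proof}

\subsection{Logarithmically Many Searches Suffice}

A path in Lemma~\ref{lem:fill} may leave the region linearly many times, and the start of each excursion may become even only because of the previous one. However, an excursion can be discovered from either end. We use this fact in a second induction over the centroid decomposition.

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Let $U$ and $T$ be the original region and forest, and let $W$ be the set of matched nodes outside $U$. These stay fixed throughout. Put $J:=\lfloor\log_2(2n)\rfloor$. We repeat the following $J+1$ times. Solve the current exploration, and stop if it is augmentable. Otherwise, let $S$ be the set of nodes of $U$ that are even in the current region, and apply Lemma~\ref{lem:local} to $S$ and $W$. Append those entries of the result whose edges are not yet present, replacing each anchor $r$ by an adjacent node of $S$.

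Over all $\Ot(k)$ explorations, the searches of one repetition send $\Ot(k\sqrt h)=\Ot(|M|^{5/8})$ messages over each edge. By Theorem~\ref{thm:schedule} below, Lemma~\ref{lem:solve} and $h=O(\Lambda)$, the total time is $\Ot(\Lambda)$.

\emph{The list remains an exploration.}
Consider an appended entry with anchor $a$, and let $U'$ be the region just before it. We may assume that $U'$ is not augmentable. By induction and Lemma~\ref{lem:even}, its set of even nodes is closed, and this set contains $S$. If $a\notin S$, then Lemma~\ref{lem:local} gives an even-length alternating path from a node of $S$ to $a$. It starts with a non-matching edge, and all its other nodes lie in $U'\setminus U$. By Lemma~\ref{lem:closed}(a), applied with the prefix $U$, the node $a$ is even in $U'$.

\emph{The path is absorbed.}
Assume that the final region is not augmentable, and let $P$ be a path as in the lemma. An \emph{ear} is a subpath of $P$ with both ends in $U$ and a nonempty interior outside $U$. Its first and last edges are non-matching. The path $P$ may also end with a \emph{tail} that leaves $U$ and does not return. Let $H$ be the graph $\Gh[U]$ with an additional non-matching edge between the ends of each ear. The original list is also a list in $H$.

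Let $A_j$ be the set of nodes of $U$ that are even in the region after $j$ repetitions. These sets increase with $j$, and repetition $j$ uses $S=A_{j-1}$. We have the following property.
\begin{quote}
$(*)$ If $\{x,y\}$ is an edge of $H$ with $x\in A_{j-1}$ and $y\in A_j$, then $x$ and $y$ lie in the same tree and $T[x,y]\subseteq A_j$.
\end{quote}
Indeed, if the edge stands for an ear, then repetition $j$ adds this ear to the region, by Lemma~\ref{lem:local}. So $(*)$ follows from Lemmas~\ref{lem:even} and~\ref{lem:closed}(b), again with the prefix $U$.

For a piece $Q$ of the centroid decomposition of $T$, let $\cl(Q)$ be the smallest subset of $Q$ that contains $A_0\cap Q$ and obeys this rule: if it contains both ends of an edge $\{x,y\}$ of $H$, then it contains $T[x,y]$. We show by induction on $j\le J$ that $|Q|<2^{j+1}$ implies $\cl(Q)\subseteq A_j$. This is clear for $j=0$. For $j\ge1$, let $z$ be the centroid of $Q$, and put
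\[
X:=(A_0\cap Q)\cup\bigcup_{Q'\text{ subpiece of }Q}\cl(Q'),\qquad
Z:=\{u\in Q:T[u,z]\subseteq A_j\}.
\]
By induction, $X\subseteq A_{j-1}$. So it suffices to show that $X\cup Z$ obeys the rule. Let $\{x,y\}$ be an edge of $H$ with both ends in $X\cup Z$. If both are in $Z$, then $T[x,y]\subseteq Z$. Otherwise, one end is in $X$, and $(*)$ gives $T[x,y]\subseteq A_j$. If this path meets $Z$, then it is contained in $Z$. If it does not meet $Z$, then it avoids $z$, and both ends are in $X$. The ends then lie in $\cl(Q')$ for a single subpiece $Q'$, so $T[x,y]\subseteq X$. This completes the induction.

Let $A$ be the union of the sets $\cl(Q)$ over the trees $Q$ of $T$. As $|U|\le2n$, we have $A\subseteq A_J$. The set $A$ contains $A_0$, and hence all outer nodes and anchors. By $(*)$ with $j=J+1$, no edge of $H$ joins nodes of $A$ in different trees. So $A$ is closed in $H$.

Replacing the ears of $P$ by their edges and deleting the tail gives an alternating path in $H$ that starts at a root. Each ear, and the tail, begins at an even position of this path. By Lemma~\ref{lem:closed}, it begins in $A\subseteq A_J$. Repetition $J+1$ therefore adds all ears and the tail to the region.
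\end{proof}

\section{Implementation in the CONGEST Model}\label{sec:congest}

It remains to fix $k$ and to prove Lemma~\ref{lem:ops}. The methods of this section are standard. We use the following scheduling theorem.

\begin{theorem}[Ghaffari~\cite{Gha15}]\label{thm:schedule}
Consider polynomially many independent \CONGEST{} algorithms. Suppose that each takes at most $\mathsf d$ rounds and that together they send at most $\mathsf c$ messages over each edge, for known bounds $\mathsf c$ and $\mathsf d$. Then all of them can be executed in $O(\mathsf c+\mathsf d\log^2n)$ rounds, w.h.p.
\end{theorem}

We choose $k$ and an auxiliary parameter $g$ as follows, rounding down.
\[
\begin{array}{c|c|c|c}
\text{range of }D & k & g & h+k^3g+Dk/g\\ \hline
D\le|M|^{1/2} & |M|^{1/4} & 1 & O(|M|^{3/4})\\
|M|^{1/2}<D\le|M|^{4/5} & |M|^{1/3}D^{-1/6} & D^{2/3}|M|^{-1/3} & O(|M|^{2/3}D^{1/6})\\
|M|^{4/5}<D & |M|^{1/5} & |M|^{1/5} & O(D)
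\end{array}
\]
In every case, $1\le g\le k\le|M|^{1/4}$ and $h+k^3g+Dk/g=O(\Lambda)$. Using a $2$-approximation of $D$ changes only the constants.

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
Exchanges take $\Ot(k^2)$ rounds. By pipelining on the BFS tree, $q$ broadcasts or network-wide aggregates take $\Ot(D+q)$ rounds.

For every other operation, we sample each matched node, or each copy of one, with probability $\min\{1,C\ln n/h\}$, using fresh randomness. W.h.p.\ there are $\Ot(k)$ samples. Since $M$ is maximal, no two free nodes of $\Gh$ are adjacent. So, for any polynomial number of fixed paths, any $2h$ consecutive nodes on one of them include a sample w.h.p.

\emph{Aggregation.}
We use a fragment decomposition in the style of Kutten and Peleg~\cite{KP98}. Cutting the edge above each sample leaves fragments of depth $O(h)$. By passes within the fragments, each sample learns the aggregate of its fragment and its nearest sampled proper ancestor. It also learns the aggregate of the path up to that ancestor, or up to the root if there is none. The samples broadcast this information, and each of them computes its own answer from it. Further passes within the fragments give all other answers. For one operation, the passes take $\Ot(h)$ rounds and $\Ot(1)$ messages per edge, and $\Ot(k)$ items are broadcast. By Theorem~\ref{thm:schedule}, the total is $\Ot(h+D+k^3)$ rounds.

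\emph{Reachability.}
Run a forward and a backward BFS of depth $2h$ from each sample, and a forward BFS of depth $2h$ from the set of sources. By Theorem~\ref{thm:schedule}, this takes $\Ot(h+k^3)$ rounds for all operations together. The \emph{skeleton} has an arc from one sample to another if the distance is at most $2h$. Each sample knows its incoming and outgoing skeleton arcs. Let $Z$ initially be the set of samples within distance $2h$ from the sources, and broadcast it. W.h.p., every reachable copy is within distance $2h$ from the sources or from a sample that $Z$ reaches in the skeleton.

We grow $Z$ in phases, using short neighbor lists in the spirit of~\cite{Spe97,Nan14}.
\begin{enumerate}
\item Each sample with at most $g$ out-neighbors outside $Z$ broadcasts its arcs to them, unless it has done so in an earlier phase.
\item All nodes locally close $Z$ under the arcs broadcast so far.
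\item Each sample outside $Z$ with an in-neighbor in $Z$ announces itself and joins $Z$. If there is no such sample, we stop.
\end{enumerate}
If a sample joins in Step~3, then some member of $Z$ has never broadcast its arcs. That member had more than $g$ out-neighbors outside $Z$ at the start of the phase, and all of them are in $Z$ at its end. So there are $\Ot(k/g)$ phases. One operation broadcasts $\Ot(kg)$ items in total. Running all operations in lockstep thus takes $\Ot(Dk/g+k^3g)$ rounds.

Finally, give the set of sources the number $0$. Number the members of $Z$ from $1$ in the order in which they joined, so that each is within distance $2h$ from an object with a smaller number. The label of a copy is the lexicographically least pair $(i,d)$ such that its distance from object $i$ is $d\le2h$. If $d=0$, then $i=0$ by the choice of the numbering, and the copy is a source. Otherwise, its BFS predecessor has a smaller label.
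\end{proof}

\end{document}
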